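\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,esint}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{{U_\textup{ad}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{Total error estimates and the exact parameter coupling for
Tikhonov--Lavrentiev regularization of a Poisson control problem with
smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed control of the Poisson equation in two and three
dimensions with constant control bounds, a pointwise state constraint and
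no control cost. The problem is regularized with a Tikhonov parameter
$\alpha\ge0$ and a Lavrentiev parameter $\lambda\in\RR$. For smooth data
which admit a Slater point, we bound the total $L^2$-error of the control
by a small universal power of $\alpha+\lambda$ if $\lambda\ge0$, and of
$\alpha+|\lambda|+|\lambda|^{3/2}/\alpha$ if $\lambda<0$. Neither a source
condition nor an assumption on the active sets is used. In particular, for
the plus sign the parameters need not be coupled at all. For the minus
sign, an example with polynomial data shows that
$|\lambda|^{3/2}/\alpha\to0$ is necessary for strong convergence.
\end{abstract}

\section{Introduction}

Let $D'\subset D$ be bounded Lipschitz domains in $\RR^N$, $N\in\{2,3\}$.
We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and the inner
product of $L^2(D)$, and $Su\in H^1_0(D)$ for the solution of
$-\Delta y=u$. Our subject is the problem
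\begin{equation}\label{eq:P}\tag{$P$}
\min\norm{Su-y_d}^2\quad\text{s.t.}\quad 0\le u\le b\text{ in }D,\quad
Su\le\psi\text{ in }D',
\end{equation}
and its approximation by
\begin{equation}\label{eq:Pal}\tag{$P_\alpha^\lambda$}
\min\norm{Su-y_d}^2+\alpha\norm{u}^2\quad\text{s.t.}\quad 0\le u\le b
\text{ in }D,\quad \lambda u+Su\le\psi\text{ in }D',
\end{equation}
where $\alpha\ge0$ and $\lambda\in\RR$. The Tikhonov term stabilizes the
control. The Lavrentiev term goes back to \cite{MRT} and is used with
either sign. Throughout the paper we assume that
\begin{equation}\label{eq:A}\tag{A}
b>0\text{ is constant},\quad y_d\in C^3(\RR^N),\quad
\psi\in C^5(\RR^N),\quad \psi\ge\tau>0\text{ in }D'.
\end{equation}
Since $S$ preserves positivity, the last condition says exactly that there
is a Slater point. The control $u=0$ is always feasible and $S$ is
injective. Hence \eqref{eq:Pal} has a unique solution $u_\alpha^\lambda$,
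also for $\alpha=0$, and $\bar u=u_0^0$ solves \eqref{eq:P}.

Lorenz and R\"osch \cite{LR} asked for estimates of the total error
$\norm{\bar u-u_\alpha^\lambda}$, with \eqref{eq:P} as their guiding
example. They obtained the order $\sqrt\alpha$ when $\bar u$ satisfies a
source condition and no constraint is active. Their approach is to treat
the Tikhonov error $\norm{\bar u-u_\alpha^0}$ and the Lavrentiev error
$\norm{u_\alpha^0-u_\alpha^\lambda}$ separately. With active constraints,
each of the two parts presents a difficulty.

Rates for the Tikhonov error rest on hypotheses about the unknown solution.
These are projected source conditions \cite{Neu,LR}, bounds for the measure
of the set where the adjoint state is small \cite{WW1,DH}, or combinations
of both \cite{WW2,vD}. The last four papers deal with control constraints
only. It is rarely possible to verify such hypotheses from the data.

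The Lavrentiev error has been estimated for fixed $\alpha$, see
\cite{CR,CKR}. The usual Slater argument gives the bound
$C\sqrt{|\lambda|/\alpha}$ for both signs, cf.\ \eqref{eq:two} below. It
therefore requires $|\lambda|=o(\alpha)$, a drawback which is pointed out
in \cite[Section~5]{LR}. The closest later work known to us is that of Karl
and P\"orner \cite{KP}. They combine Tikhonov regularization with an
augmented Lagrange method, admit active state constraints and prove strong
convergence. Their algorithm also enforces a coupling: the violation of the
constraints has to be $o(\alpha)$.

We remove both difficulties. Put
\[
\omega(\alpha,\lambda)=
\begin{cases}
\alpha+\lambda,&\lambda\ge0,\\
\alpha+|\lambda|+|\lambda|^{3/2}/\alpha,&\lambda<0,
\end{cases}
\]
with $\omega=\infty$ for $\lambda<0=\alpha$. Under \eqref{eq:A} alone we
prove in Theorem~\ref{thm:main} that
\[
\norm{\bar u-u_\alpha^\lambda}\le C\,\omega(\alpha,\lambda)^s .
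\]
The exponent $s>0$ does not depend on the data. It is small, and we do not
determine its best value. The condition $\omega\to0$, on the other hand, is
exact. Theorem~\ref{thm:example} gives one problem with polynomial data for
which $u_\alpha^\lambda\to\bar u$ along a null sequence of parameters if
and only if $\omega(\alpha,\lambda)\to0$.

Let us explain why the signs differ. Where the regularized constraint is
active, the state solves $y-\lambda\Delta y=\psi$. For $\lambda>0$,
disturbances from the edge of the active set decay exponentially. For
$\lambda<0$ this is a Helmholtz equation, and they cross the active set as
waves of length about $\sqrt{|\lambda|}$. Removing a wave of unit size from
the control changes the tracking term by about $|\lambda|^{3/2}$, and the
Tikhonov term has to pay for this.

The main work concerns the set where the adjoint state is small. This set
may have large measure. We show that on most of it the control is close to
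$-\Delta y_d$ or to $-\Delta\psi$. Two ideas from free boundary problems are
adapted for this purpose. One is the energy method for dead cores, see
Bernis \cite{Be} for equations of higher order. The other is that
nondegeneracy makes a free boundary porous \cite{KKPS}, and that porosity
on a fraction of the scales already gives a power bound for its
neighborhoods \cite{KR}. Sublevel sets of strictly subharmonic functions,
which occur in one step, were studied in \cite{St}. We prove all the
versions that we need.

Section~2 collects optimality conditions and analytic tools. Section~3
describes the set where the adjoint state is small. The two signs of
$\lambda$ are treated in Section~4, and the total error is estimated in
Section~5. Section~6 contains the example.

\section{Preliminary results}

After multiplying all data by a constant we may assume that $b=2$. It is
enough to consider $|\lambda|\le1$. Constants $C$ may depend on the data in
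\eqref{eq:A} and on the domains, but not on $\alpha$, $\lambda$ or other
small parameters. A constant is \emph{absolute} if it depends on $N$ only.
Mean values are denoted by $\fint$, and $t^\pm=\max(\pm t,0)$. We fix
$\zeta_1\in C_c^\infty(B_{1/2})$ with $0\le\zeta_1\le1$ and $\zeta_1=1$ on
$B_{1/4}$, and set $\zeta_{x,\rho}=\zeta_1((\cdot-x)/\rho)$.

\subsection{Optimality conditions}

We abbreviate $u=u_\alpha^\lambda$ and $y=Su$. Recall that
$S:L^2(D)\to L^\infty(D)$ is bounded \cite{Sta}, and that
$y\in H^2_{\rm loc}(D)\cap C^1(D)$ because $u$ is bounded.

\begin{lemma}\label{lem:kkt}
There are a positive functional $\mu\in L^\infty(D')^*$ and $p\in L^2(D)$
with $\scp\mu1+\norm p\le C$ such that
\begin{gather}
\Delta p=y_d-y-\mu\ \text{ in }D,\qquad
\scp{\mu}{\psi-y-\lambda u}=0,\label{eq:adj}\\
(p+\alpha u,v-u)+\lambda\scp{\mu}{v-u}\ge0\quad\text{for all }
0\le v\le b.\label{eq:vi}
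\end{gather}
The solutions for two pairs $(\alpha_i,\lambda_i)$ satisfy
\begin{equation}\label{eq:two}
\norm{y_1-y_2}^2+(\alpha_1u_1-\alpha_2u_2,u_1-u_2)
\le C|\lambda_1-\lambda_2|.
\end{equation}
In particular $\norm{S(u-\bar u)}^2\le C(\alpha+|\lambda|)$.
\end{lemma}

\begin{proof}
The mixed constraint takes values in $L^\infty(D')$, and $0$ is a Slater
point. The multiplier rule for convex problems \cite[Section~8.3]{Lu} gives
$\mu\ge0$ with \eqref{eq:adj} and \eqref{eq:vi}, where $p$ is defined by
$(p,v)=(y-y_d,Sv)+\scp\mu{Sv}$ for $v\in L^2(D)$. The choice $v=0$ in
\eqref{eq:vi} yields $\tau\scp\mu1\le\scp\mu\psi\le(y_d-y,y)\le C$, and the
bound for $p$ follows. The choice $v=u_2$ in the inequality for $u_1$ yields
\[
(y_1-y_d,y_2-y_1)+\alpha_1(u_1,u_2-u_1)
\ge\scp{\mu_1}{\psi-y_2-\lambda_1u_2}\ge-C|\lambda_1-\lambda_2|.
\]
We exchange the indices and add to get \eqref{eq:two}.
\end{proof}

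On continuous functions of compact support, $\mu$ acts as a positive Radon
measure. The equation for $p$ may be tested with all $H^2$-functions of
compact support.

From now on $\Omega$ stands for one of the open sets $D'$ and
$D\setminus\overline{D'}$. In the second case we replace $\psi$ by a
constant so large that $\lambda v+Sv\le\psi$ for all $0\le v\le b$ and
$|\lambda|\le1$. Since $\mu$ vanishes there, all local arguments apply to
both sets. The next inequality compares $y$ locally with a smooth function.

\begin{lemma}\label{lem:local}
Let $y^*\in C^2(\Omega)$, $u^*=-\Delta y^*$ and $w=y^*-y$, so that
$\Delta w=u-u^*$. For $0\le\zeta\in C_c^\infty(\Omega)$ put
\[
T(\zeta)=\int p\,(2\nabla\zeta\cdot\nabla w+w\Delta\zeta).
\]
If $v$ is measurable and $0\le v\le b$ on the support of $\zeta$, then
\begin{multline}\label{eq:local}
\int\zeta\bigl[w^2+(y_d-y^*)w+p(u^*-v)+\alpha u(u-v)\bigr]\\
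+\scp{\mu}{\zeta(\psi-y^*-\lambda v)}\le T(\zeta).
\end{multline}
\end{lemma}

\begin{proof}
Testing the equation for $p$ with $\zeta w$ gives
\[
T(\zeta)=\int\zeta w(y_d-y)-\scp\mu{\zeta w}+\int\zeta p(u^*-v)
+\int\zeta p(v-u).
\]
By \eqref{eq:vi}, applied to $u+t\zeta(v-u)$ with small $t>0$, the last
integral is at least
$\alpha\int\zeta u(u-v)+\lambda\scp\mu{\zeta(u-v)}$. Positivity and
complementarity give $\scp\mu{\zeta(y+\lambda u)}=\scp\mu{\zeta\psi}$.
\end{proof}

\subsection{Interior estimates}

\begin{lemma}\label{lem:int}
Let $B$ be a ball of radius $\rho$ or a cube of side $\rho$, let
$\frac12B$ be the concentric one of half the size, and let $v\in L^1(B)$.
\begin{enumerate}
\item[(a)] If $\Delta v\le f$ with $0\le f\in L^1(B)$, then $\Delta v$ is a
measure and, with an absolute constant,
\[
\Bigl(\fint_{\frac12B}|v|^{5/2}\Bigr)^{2/5}+\rho\fint_{\frac12B}|\nabla v|
+\rho^2\fint_{\frac12B}|\Delta v|\le C\fint_B(|v|+\rho^2f).
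\]
The same holds if $\Delta v\ge-f$.
\item[(b)] If $|\Delta v|\le C$ and $\fint_B|v|\le C\eps\rho^2$ with
$\eps\le1$, then $\rho^{-2}|v|+\rho^{-1}|\nabla v|\le C\eps^{1/5}$ on
$\frac12B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=1$. For (a), test the positive measure $f-\Delta v$ with a cutoff
function. This bounds $|\Delta v|$ on $\frac34B$. There $v$ is the sum of a
harmonic function and a Newton potential, and the fundamental solution
$\Gamma$ satisfies $\Gamma\in L^{5/2}_{\rm loc}$ and
$\nabla\Gamma\in L^1_{\rm loc}$. For (b), the interior estimates on balls
of radius $t\le1/4$ give $|v|+|\nabla v|\le C(t^{-4}\eps+t)$. Take
$t=\eps^{1/5}/4$.
\end{proof}

We now show that $T$ is superlinear in a suitable energy. Only one-sided
bounds for the Laplacians enter the constant. This will allow $u^*$ to come
close to the control bounds.

\begin{lemma}\label{lem:flux}
Let $a,\beta\in[0,1]$ with $a+\beta\ge1$. Let $P\in L^2(B_1)$, and let
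$W\in C^1(B_1)$ have bounded Laplacian. Assume that
$\Delta P\le a|W|+2\beta$, and that one of the inequalities
$\pm\Delta W\le2$ holds throughout $B_1$. Put $F=aW^2+\beta|W|+|P|$ and
$G=\int_{B_1}F$. If $G\le32^{-7}$, then, with an absolute constant,
\[
\Bigl|\int P\,(2\nabla\zeta_1\cdot\nabla W+W\Delta\zeta_1)\Bigr|
\le CG^{8/7}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bilinear estimate.} For functions on $B_2$ write
$[v]=\int_{B_2}(|v|+|\Delta v|)$. Let $v_1\in L^2$, let $\Delta v_2$ be
bounded, and let $X$ be a Lipschitz vector field which vanishes outside
$B_1$. We claim that
\begin{equation}\label{eq:bil}
\Bigl|\int v_1\nabla v_2\cdot X\Bigr|
\le C\norm{X}_{W^{1,\infty}}[v_1][v_2].
\end{equation}
After multiplication with a cutoff function, $v_i$ is the Newton potential
of a measure in $B_{3/2}$ of mass at most $C[v_i]$. So it suffices to bound
\[
\int_{B_3(x_2)}\Gamma(\xi-x_1)\nabla\Gamma(\xi-x_2)\cdot X(\xi)\,d\xi
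\]
uniformly for $x_1\ne x_2$ in $B_{3/2}$. For $N=2$ this follows from
H\"older's inequality. For $N=3$ we replace $X(\xi)$ by $X(x_2)$. The error
is controlled by $\int_{B_3(x_2)}|\xi-x_1|^{-1}|\xi-x_2|^{-1}\le C$. The
part of the integral where $|\xi-x_2|<2|x_1-x_2|$ is bounded by scaling. On
the remaining annulus we may replace $\Gamma(\xi-x_1)$ by
\[
\Gamma(\xi-x_1)-\Gamma(\xi-x_2)=O(|x_1-x_2|\,|\xi-x_2|^{-2}),
\]
because $\Gamma\nabla\Gamma$ is odd. This part is then bounded as well.

\emph{Step 2: decomposition.} Assume $G>0$. Put
$\phi(\ell)=a\ell^4+\beta\ell^2$, $\ell_k=2^{-k}G^{1/7}$ and
\[
A_k=\Bigl\{\xi\in B_{3/4}:\ \fint_{B_{8\ell_k}(\xi)}F>\phi(\ell_k)\Bigr\},
\qquad k\ge0.
\]
Since $\phi(\ell_0)\ge\ell_0^4$ and $N\le3$, the set $A_0$ is empty. Define
\[
\Theta_k=\min_{j\le k}\min\{1,\dist(\cdot,A_j)/\ell_j\},\qquad
\chi_k=\Theta_{k-1}-\Theta_k .
\]
Then $\Theta_0=1$, $0\le\chi_k\le1$ and $|\nabla\chi_k|\le2/\ell_k$. A
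point of $B_{1/2}$ with $\lim\Theta_k>0$ lies in no $A_k$, so $P=0$ at
almost every such point. Hence $P=\sum_{k\ge1}\chi_kP$ a.e.\ in $B_{1/2}$.

Fix $k\ge1$ and write $\ell=\ell_k$. Take a standard partition of unity
$(\varphi_i)$ subordinate to a lattice of balls $B_\ell(x_i)$, with
$|\nabla\varphi_i|\le C/\ell$. Suppose that $\varphi_i\chi_k>0$ at some
$\xi\in B_{1/2}$. Then $\xi\notin A_{k-1}$ and $\dist(\xi,A_k)<\ell$.
Therefore
\[
\fint_{B_{4\ell}(x_i)}F\le C\phi(\ell),\qquad
\int_{B_{10\ell}(x_i)}F\ge\ell^N\phi(\ell).
\]
By the first inequality and Jensen's inequality, the mean values of $|W|$
and $|P|$ on $B_{4\ell}(x_i)$ are at most $C\ell^2$ and $C\phi(\ell)$. The
mean value of $\ell^2(a|W|+2\beta)$ is then at most $C\phi(\ell)$, too.
Lemma~\ref{lem:int}(a) and the rescaled form of \eqref{eq:bil} give
\[
\Bigl|\int\varphi_i\chi_kP\,(2\nabla\zeta_1\cdot\nabla W+W\Delta\zeta_1)
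\Bigr|\le C\ell^{N+1}\phi(\ell)\le C\ell\int_{B_{10\ell}(x_i)}F.
\]
The sum over $i$ is at most $C\ell_kG$. Summation over $k$ ends the proof.
\end{proof}

\subsection{A covering lemma}

The side length of a cube $Q$ is denoted by $\ell(Q)$.

\begin{lemma}\label{lem:cover}
Given $\Lambda,K\ge1$ and $\eps\in(0,1)$, there are $c,s',C>0$, depending
only on these numbers and $N$, with the following property. Let $Q_0$ be a
cube of side $\ell_0>\ell_1>0$. For $\ell_1\le\ell\le\ell_0$ let
$0\le V_\ell\in W^{1,1}(Q_0)$ satisfy
\[
V_\ell\le V_{\ell'}\le(\ell/\ell')^4V_\ell\quad\text{for }\ell'\le\ell,
\]
and put $E(Q)=\fint_QV_{\ell(Q)}$. Assume that
$E(Q_0)\le(\ell_0/\ell_1)^K$ and that
\begin{equation}\label{eq:grad}
\ell(Q)\fint_{\frac12Q}|\nabla V_{\ell(Q)}|\le\Lambda(E(Q)+1)
\end{equation}
for all dyadic subcubes $Q$ of $Q_0$ with $\ell(Q)\ge\ell_1$. Let $Z$ be
obtained from $\{V_{\ell_1}\le c\}$ by removing $\frac12Q$ for all those of
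these subcubes which satisfy $E(Q)\le\eps$. Then
$|Z|\le C(\ell_1/\ell_0)^{s'}|Q_0|$.
\end{lemma}

\begin{proof}
Set $V_\ell=V_{\ell_1}$ for $\ell<\ell_1$. Put $L=2K+7$, $\kappa=4^{-9L}$
and $c=2^{-13}\kappa\eps$. With a small $t>0$ define
\[
\Psi(Q)=|Q|\bigl(\ell(Q)^{-2K}\max\{E(Q),\kappa\eps\}\bigr)^t.
\]
For $Q'\subset Q$ we have
$\Psi(Q')\le(\ell(Q')/\ell(Q))^{N-Lt}\Psi(Q)$. Let $Q$ be dyadic with
$\ell=\ell(Q)\ge\ell_1$. We claim that $Z\cap Q$ can be covered, up to a
null set, by proper dyadic subcubes $Q_i$ with
$\Sigma:=\sum\Psi(Q_i)/\Psi(Q)\le1$. Divide $Q$ into $4^N$ equal cubes and
call the $2^N$ cubes in $\frac12Q$ inner.

\emph{Case 1: $E(Q)\le\eps$.} The inner cubes are not needed. So
$\Sigma\le4^{Lt}(1-2^{-N})\le1$ for small $t$.

\emph{Case 2: $E(Q)>\eps$, and $E(Q')\le\kappa E(Q)$ for all inner cubes.}
We use all $4^N$ cubes and get
$\Sigma\le4^{Lt}(1-2^{-N}+2^{-N}\kappa^t)$. This expression equals $1$ at
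$t=0$ and has a negative derivative there.

\emph{Case 3: neither of these.} Now
$m=\fint_{\frac12Q}V_\ell\ge2^{-11}\kappa E(Q)\ge4c$. By \eqref{eq:grad},
$\ell\fint_{\frac12Q}|\nabla V_\ell|\le\Lambda'm$ with
$\Lambda'=2^{12}\Lambda/(\kappa\eps)$. Let $k\ge2$. By averaging we find a
dyadic cube $Q'\subset\frac12Q$ of side $\ell'=2^{-k}\ell$ with
\[
m':=\fint_{Q'}V_\ell\ge\frac m2+\frac{\ell}{2\Lambda'}
\fint_{Q'}|\nabla V_\ell|.
\]
On $Z\cap Q'$ we have $V_\ell\le c\le m'/2$. We add up Poincar\'e's
inequality along the dyadic cubes which shrink to a Lebesgue point. This
shows that almost every point of $Z\cap Q'$ lies in a dyadic
$Q''\subset Q'$ with
\[
\ell(Q'')\fint_{Q''}|\nabla V_\ell|\ge c_N(\ell(Q'')/\ell')^{1/2}m',
\]
where $c_N>0$ is absolute. The maximal cubes of this kind are disjoint, so
\[
\sum(\ell(Q'')/\ell')^{N-1/2}\le\frac{\ell'}{c_Nm'}
\fint_{Q'}|\nabla V_\ell|\le\frac{2^{1-k}\Lambda'}{c_N}\le\frac12
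\]
if $k$ is fixed large enough. We use these cubes together with all dyadic
cubes of side $\ell'$ in $Q$ other than $Q'$. For $Lt\le1/2$ we obtain
$\Sigma\le2^{kLt}(1-2^{-kN-1})$, which is at most $1$ for small $t$.

This proves the claim. Starting from $Q_0$, after finitely many rounds we
reach a cover by cubes of side less than $\ell_1$. Consequently
$|Z|\le(\ell_1^{2K}/(\kappa\eps))^t\Psi(Q_0)
\le C(\ell_1/\ell_0)^{Kt}|Q_0|$.
\end{proof}

\section{Activity of the constraints}

Where $|p|$ is not small, \eqref{eq:vi} forces $u$ to be close to one of
its bounds. On the remaining set we expect that either the state constraint
is active or the target is attained. To make this precise, let
\[
g=-\Delta\psi,\qquad\psi_\lambda=\psi-\lambda g,\qquad h=y_d-\psi_\lambda.
\]
The functions $\psi_\lambda$ and $h$ are bounded in $C^3$ near
$\overline D$, uniformly in $\lambda$. We have
$-\Delta\psi_\lambda=g+\lambda\Delta g$, and the mixed constraint reads
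\begin{equation}\label{eq:mixed}
\lambda(u-g)\le\psi_\lambda-y.
\end{equation}
We work with one small parameter $\theta>0$ and its powers
\[
\sigma=\theta^{50},\qquad\eta=\sigma^2,\qquad r=\eta^{10}.
\]
It is always understood that $\theta$ lies below a threshold which depends
only on the data.

\begin{definition}
A ball $B_\rho(x)\subset\Omega$ is \emph{tame} if
\[
|h(\xi)-h(x)|\le\eta\,(|h(x)|+|\xi-x|^2)\quad\text{for all }
\xi\in B_\rho(x).
\]
A point $x$ is \emph{tame} if $B_{2r}(x)\subset\Omega$ and $B_r(x)$ is tame.
\end{definition}

\begin{lemma}\label{lem:tame}
The points of $\Omega$ which are not tame form a set of measure at most
$C\eta$. On a tame ball $B_\rho(x)$ with $\rho\le r$ we have
\begin{equation}\label{eq:laph}
|\Delta h|\le C\eta\,(1+|h(x)|/\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
The boundary layer has measure at most $Cr$. For $\ell=2^{-j}r$, $j\ge0$,
let $X_\ell$ be the set of $x\in\Omega$ for which the defining inequality
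fails at some $\xi$ with $\ell/2<|\xi-x|\le\ell$. Cover $\Omega$ by a grid
of cubes $Q$ of side $L=c(\eta\ell^2)^{1/3}$, and note that $\ell\ll L$. If
$c$ is small, a quadratic Taylor polynomial $q$ satisfies
$|h-q|\le\eta\ell^2/16$ on $2Q$. For $x\in X_\ell\cap Q$ it follows that
\[
\eta|q(x)|<|q(\xi)-q(x)|\le C(\ell/L)\sup_Q|q|.
\]
The Remez inequality \cite{BG} gives
$|Q\cap\{|q|<t\sup_Q|q|\}|\le Ct^{1/2}|Q|$ for polynomials of degree at
most two. Hence $|X_\ell|\le C\ell^{1/6}\eta^{-2/3}$, and the sum over $j$
is at most $Cr^{1/6}\eta^{-2/3}=C\eta$. Finally, second differences give
$|\Delta h|\le C\rho^{-2}\sup_{B_\rho(x)}|h-h(x)|+C\rho$ on $B_\rho(x)$.
This proves \eqref{eq:laph}.
\end{proof}

To the center $x$ of a tame ball we attach
\[
H=h(x)^+,\qquad
y^*=\begin{cases}\psi_\lambda&\text{if }h(x)\ge0,\\
y_d&\text{if }h(x)<0,\end{cases}
\qquad u^*=-\Delta y^*,\qquad w=y^*-y.
\]
So there are two \emph{types} of points, and for each type $u^*$ is a fixed
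Lipschitz function. On a tame ball $B_\rho(x)$ we have
\[
|y_d-y^*-H|\le\eta(H+\rho^2),\quad \psi_\lambda-y^*\ge-\eta\rho^2,\quad
Hw\ge H|w|-C|\lambda|H.
\]
The last inequality comes from \eqref{eq:mixed}. In particular
\begin{equation}\label{eq:lapp}
\Delta p\le y_d-y\le|w|+2H+\eta\rho^2\quad\text{in }B_\rho(x).
\end{equation}
We insert these bounds into \eqref{eq:local} with $\zeta=\zeta_{x,\rho}$
and use $\scp\mu\zeta=\int\zeta(y_d-y)-\int p\Delta\zeta$. With
$\gamma=\eta\rho^2+|\lambda|$ this gives, for $0\le v\le b$,
\begin{multline}\label{eq:local2}
\int\zeta\bigl[w^2+\tfrac12H|w|+p(u^*-v)+\alpha u(u-v)\bigr]\\
\le T(\zeta)+C\gamma\int_{B_\rho(x)}\bigl(H+\gamma+|w|+\rho^{-2}|p|\bigr).
\end{multline}

For $d\in[\theta,1]$ we consider the following two conditions on a ball:
\begin{gather}
\text{one of the inequalities }\pm\Delta w\le2d\text{ holds throughout},
\label{eq:D1}\\
d/2\le u^*\le b-d/2.\label{eq:D2}
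\end{gather}
We define a local energy, its natural size and an error term by
\begin{gather*}
J(\rho)=\fint_{B_\rho(x)}\bigl(w^2+H|w|+d|p|\bigr),\\
\Phi(\rho)=d\rho^2(H+d\rho^2),\qquad e(\rho)=\gamma(H+\gamma)+\alpha.
\end{gather*}
A radius $\rho$ is called \emph{admissible} if $|\lambda|\le\sigma\rho^2$
and $\alpha\le\sigma\rho^2(H+\rho^2)$. All larger radii are then admissible
too, and
\begin{equation}\label{eq:e}
e(\rho)\le C\sigma\rho^2(H+\rho^2)\le C\sigma\theta^{-2}\Phi(\rho).
\end{equation}
We will often use the following consequence of Jensen's inequality, valid
for $\kappa,t>0$:
\begin{equation}\label{eq:jensen}
\fint(w^2+H|w|)\le\kappa t(H+t)\quad\Longrightarrow\quad
\fint|w|\le\max(\kappa,\sqrt\kappa)\,t.
\end{equation}

\begin{lemma}[Decay]\label{lem:decay}
There is an absolute $\eps_0\in(0,1)$ with the following property. Let
$B_{\rho_0}(x)$ be a tame ball on which \eqref{eq:D1} and \eqref{eq:D2}
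hold, and let $J(\rho_0)\le\eps_0\Phi(\rho_0)$. Then for every admissible
$\rho\le\eta^2\rho_0$
\begin{gather}
J(\rho)\le Ce(\rho),\label{eq:decay}\\
\rho^{-2}|w|+\rho^{-1}|\nabla w|\le C\theta^5\ \text{ on }B_{\rho/2}(x),
\qquad|T(\zeta_{x,\rho})|\le C\theta^4e(\rho)\rho^N.\label{eq:small}
\end{gather}
\end{lemma}

\begin{proof}
Let $\rho\le\rho_0$ be admissible with $J(\rho)\le\eps_0\Phi(\rho)$. Put
$M=H+d\rho^2$ and
\[
W(\xi)=\frac{w(x+\rho\xi)}{d\rho^2},\quad
P(\xi)=\frac{p(x+\rho\xi)}{\rho^2M},\quad a=\frac{d\rho^2}M,\quad
\beta=\frac{H+\eta\rho^2}M.
\]
By \eqref{eq:lapp} and \eqref{eq:D1} these satisfy the differential
inequalities of Lemma~\ref{lem:flux}. Moreover
$\Phi(\rho)\fint_{B_1}F\le2J(\rho)+\eta^2\rho^4\le3\eps_0\Phi(\rho)$. For
small $\eps_0$ that lemma gives, with an absolute constant $C_N$,
\[
\rho^{-N}|T(\zeta_{x,\rho})|\le C_N\eps_0^{1/7}(J(\rho)+\eta^2\rho^4).
\]
Now take $v=u^*-\frac d2\sign p$ in \eqref{eq:local2}. We treat
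$\gamma|w|$ by Young's inequality and note that
$\gamma\rho^{-2}|p|\le2\sigma\theta^{-1}d|p|$. For a small absolute
$\eps_0$ the result is
\[
J(\rho/4)\le4^{-5}J(\rho)+Ce(\rho).
\]
We have $\Phi(\rho)\le4^4\Phi(\rho/4)$ and $e(\rho)\le4^4e(\rho/4)$. By
\eqref{eq:e}, $J(\rho/4)\le\eps_0\Phi(\rho/4)$, so the step can be repeated
as long as the radius is admissible. Summing a geometric series we find
$J(\rho)\le C(\rho/\rho_0)\Phi(\rho)+Ce(\rho)$ for all admissible
$\rho\le\rho_0$. Since $\eta^2\Phi(\rho)\le e(\rho)$, this proves
\eqref{eq:decay}.

From \eqref{eq:decay}, \eqref{eq:e} and \eqref{eq:jensen} we get
$\fint_{B_\rho(x)}|w|\le C\sigma^{1/2}\rho^2$. Lemma~\ref{lem:int}(b)
yields the first part of \eqref{eq:small}. The second part follows because
$\fint_{B_\rho(x)}|p|\le J(\rho)/\theta$.
\end{proof}

At a tame point $x$ we always choose
\[
d=\max\bigl\{\theta,\ \min(u^*(x),b-u^*(x))\bigr\}.
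\]
Since $-u^*\le\Delta w\le b-u^*$, condition \eqref{eq:D1} holds on
$B_r(x)$. If $d>\theta$, then \eqref{eq:D2} holds there as well.

\begin{definition}
A tame point is \emph{flat} if $J(\rho_0)\le\eps_0\Phi(\rho_0)$ for some
$\rho_0\in[\eta r,r]$.
\end{definition}

The following theorem takes over the role of the measure condition on the
adjoint state.

\begin{theorem}\label{thm:flat}
Assume \eqref{eq:A} and $|\lambda|\le r^4$. There is an absolute $s_0>0$
such that
\[
\bigl|\{x\in\Omega:\ |p(x)|\le r^{16},\ x\text{ is not flat}\}\bigr|
\le C\theta^{s_0}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tame} we need to consider tame points only. Put
$\hat y=\min(\psi_\lambda,y_d)$.

\emph{Step 1.} Fix one of the two types. Take a grid of cubes of side
$\ell_0=r/2$, and let $Q_0$ be a grid cube which contains a tame point
$x_0$ of this type. Then $Q_0\subset B_r(x_0)$. With $w,H,d$ belonging to
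$x_0$ we set
\[
V_\ell=\frac{|w|}{d\ell^2}+\frac{|p|}{\ell^2(H+d\ell^2)},\qquad
\ell_1=\eta^{1/4}r.
\]
For $\ell\ge\ell_1$ we have $\eta r^2\le d\ell^2$. So \eqref{eq:lapp},
\eqref{eq:D1} and Lemma~\ref{lem:int}(a) give \eqref{eq:grad} with an
absolute $\Lambda$. Also $E(Q_0)\le r^{-8}\le(\ell_0/\ell_1)^{400}$.

Let $Q$ be a dyadic subcube with $\ell=\ell(Q)\ge\ell_1$ and
$E(Q)\le\eps$. Let $x\in\frac12Q$ be a tame point of the same type. The
numbers $d$ and $H+d\ell^2$ for $x$ and for $x_0$ agree up to absolute
factors, and $B_{\ell/4}(x)\subset Q$. H\"older's inequality and
Lemma~\ref{lem:int}(a) give on $B_{\ell/8}(x)$
\[
\fint w^2\le\Bigl(\fint|w|\Bigr)^{1/3}\Bigl(\fint|w|^{5/2}\Bigr)^{2/3}
\le C_N\eps^{1/3}d^2\ell^4.
\]
Thus $J(\ell/8)\le C_N\eps^{1/3}\Phi(\ell/8)$ at $x$. For a suitable
absolute $\eps$ the point $x$ is flat.

We apply Lemma~\ref{lem:cover} and sum over the cubes and the two types.
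Outside a set of measure $C\eta^{s'/4}$, every tame point $x$ which is not
flat has $V_{\ell_1}(x)>c$. At such a point
\[
|p(x)|\ge r^5\qquad\text{or}\qquad|\hat y(x)-y(x)|=|w(x)|\ge r^3.
\]

\emph{Step 2.} It remains to treat the second alternative. Take a grid of
cubes of side $\ell_0=r^5$, and let $Q_0$ contain a tame point with
$|\hat y-y|\ge r^3$. Since $|\nabla y|\le C/r$ on $Q_0$, the function
$\hat y-y$ has a fixed sign and modulus at least $r^3/2$ there. If it is
positive, the mixed constraint is strictly inactive. Then $\mu=0$ and
$\Delta p\ge r^3/2$ in $Q_0$. If it is negative, then $\hat y=y_d$ by
\eqref{eq:mixed}, and $\Delta p\le-r^3/2$ in $Q_0$.

In both cases $V_\ell=|p|/(r^3\ell^2)$ satisfies \eqref{eq:grad} by
Lemma~\ref{lem:int}(a) with $f=0$. Testing with a cutoff function shows
that $E(Q)>\eps$ for all subcubes, with an absolute $\eps>0$. With
$\ell_1=r^6$ we have $E(Q_0)\le(\ell_0/\ell_1)^{30}$. By
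Lemma~\ref{lem:cover}, the set $Q_0\cap\{|p|\le cr^{15}\}$ has measure at
most $Cr^{s'}|Q_0|$, with new absolute constants $c$ and $s'$. We sum over
the cubes.
\end{proof}

\section{Lavrentiev regularization}

Flatness says that $y$ is close to $y^*$. It does not exclude fast
oscillations of the control, and here the sign of $\lambda$ matters. Our
aim is to show for each flat point $x$ that
\begin{equation}\label{eq:goal}
\fint_{B_\rho(x)}|u-u^*|\le C\theta^{1/2}\quad\text{for some }
\rho\in(0,r].
\end{equation}
If $d=\theta$, then \eqref{eq:jensen} gives
$\fint_{B_{\rho_0}(x)}|w|\le\theta\rho_0^2$, and \eqref{eq:goal} follows
from \eqref{eq:D1} and Lemma~\ref{lem:int}(a). In the two proofs below we
may therefore assume $d>\theta$. Then Lemma~\ref{lem:decay} applies to all
admissible $\rho\le\eta^3r$. Balls are centered at $x$ unless stated
otherwise.

We begin with the plus sign, where no Tikhonov term is needed.

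\begin{proposition}\label{prop:plus}
If $\alpha=0$ and $0<\lambda\le r^{20}$, then \eqref{eq:goal} holds at
every flat point.
\end{proposition}

\begin{proof}
The radius $\rho=\sqrt{\lambda/\sigma}$ is admissible, and
$\eta\rho^2=\sigma\lambda$. By \eqref{eq:decay} and \eqref{eq:jensen},
\begin{equation}\label{eq:start}
J(\rho)\le C\lambda(H+\lambda),\qquad\fint_{B_\rho}|w|\le C\lambda.
\end{equation}

\emph{Case 1: $h(x)\ge-\theta\lambda$.} Put $z=\psi_\lambda-y$. If
$h(x)\ge0$, then $z=w$. Otherwise $z=w-h$, and on $B_\rho$ we have
$|h|\le3\theta\lambda$ and, by \eqref{eq:laph}, $|\Delta h|\le C\eta$. In
both situations
\[
\fint_{B_\rho}|z|\le C\lambda,\qquad
|h-H|\le\eta H+3\theta\lambda,\qquad|g-u^*|\le C\eta\quad\text{on }B_\rho.
\]
In particular $0\le g\le b$ on $B_\rho$. The constraint \eqref{eq:mixed}
gives
\begin{equation}\label{eq:super}
z\ge-C\lambda,\qquad z-\lambda\Delta z\ge-C\lambda^2.
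\end{equation}
Let $\xi_0\in B_{\rho/2}$. For a large constant $C_1$, the function
\[
z(\xi)+C_1\sigma(|\xi-\xi_0|^2+2N\lambda)+C_1\lambda^2
\]
is a supersolution for $1-\lambda\Delta$ in $B_{\rho/2}(\xi_0)$ and is
nonnegative on the boundary. Since $\lambda>0$, the maximum principle
applies. It shows that $z\ge-C\sigma\lambda$ on $B_{\rho/2}$. There we get
\[
hz\ge\tfrac12H|z|-C\sigma\lambda H-3\theta\lambda|z|.
\]
Now we use \eqref{eq:local} with the comparison function $\psi_\lambda$,
with $v=g$ and with $\zeta=\zeta_{x,\rho}$. The term with $\mu$ vanishes.
By Lemma~\ref{lem:int}(b) for $z$ and by \eqref{eq:start},
\[
\int\zeta(z^2+hz)\le C(\sigma^{1/5}+\lambda)\int_{B_\rho}|p|
\le C\theta\lambda(H+\lambda)\rho^N.
\]
Hence $\fint_{B_{\rho/4}}(z^2+H|z|)\le C\theta\lambda(H+\lambda)$, and
\eqref{eq:jensen} gives $\fint_{B_{\rho/4}}|z|\le C\theta^{1/2}\lambda$.
By \eqref{eq:super} we have $\Delta z\le|z|/\lambda+C\lambda$. So
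Lemma~\ref{lem:int}(a) yields
$\fint_{B_{\rho/8}}|\Delta z|\le C\theta^{1/2}$. As
$|u-u^*-\Delta z|\le C\eta$, this is \eqref{eq:goal}.

\emph{Case 2: $h(x)<-\theta\lambda$.} Here $H=0$ and $y^*=y_d$. On $B_\rho$
we have $-h\ge(1-\eta)|h(x)|-\sigma\lambda$, and \eqref{eq:laph} gives
$\lambda|g-u^*|\le C\eta(\lambda+|h(x)|)$. Consequently
\[
\psi-y^*-\lambda u^*=-h+\lambda(g-u^*)\ge\theta\lambda/2
\quad\text{on }B_\rho.
\]
For $v=u^*-\frac\theta2\sign p$ the term with $\mu$ in \eqref{eq:local} is
therefore nonnegative. Thus
$\int\zeta(w^2+\frac\theta2|p|)\le T(\zeta)$ for all
$0\le\zeta\in C_c^\infty(B_\rho)$. For $\xi\in B_{\rho/2}$ and
$\ell\le\rho/2$ set
\[
Y(\ell)=\ell^{-4}\fint_{B_\ell(\xi)}(w^2+\theta|p|).
\]
As long as $Y(\ell)\le1$, Lemma~\ref{lem:int}(b) gives
$Y(\ell/4)\le C\theta^{-1}Y(\ell)^{11/10}$. By \eqref{eq:start} we have
$Y(\rho/2)\le C\theta^{100}$. So $Y(4^{-k}\rho/2)$ is nonincreasing in $k$,
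which forces $w(\xi)=0$. Hence $u=u^*$ a.e.\ in $B_{\rho/2}$.
\end{proof}

For the minus sign the maximum principle is not available, and we use the
Tikhonov term instead.

\begin{proposition}\label{prop:minus}
If $-r^{20}\le\lambda<0$ and $\alpha=|\lambda|^{3/2}/r^3$, then
\eqref{eq:goal} holds at every flat point.
\end{proposition}

\begin{proof}
\emph{Case 1: $|\lambda|H\le\sigma\alpha$.} Define $\rho$ by
$\alpha=\sigma\rho^2(H+\rho^2)$. Then $\rho^4\le\alpha/\sigma$, and so
$\rho\le\eta^3r$. Since $\lambda^2\le\sigma^3\alpha$, we have
$|\lambda|(H+\rho^2)\le2\sigma\alpha$, that is, $|\lambda|\le2\eta\rho^2$.
Thus $\rho$ is admissible, $\gamma\le3\eta\rho^2$ and $e(\rho)\le C\alpha$.
We take $v=u^*$ in \eqref{eq:local2}. By \eqref{eq:decay} and
\eqref{eq:jensen}, the last term there is at most
$C\gamma(H+\rho^2)\rho^N\le C\sigma\alpha\rho^N$. With \eqref{eq:small} we
obtain
\[
\int\zeta u(u-u^*)\le C\theta^4\rho^N,\qquad
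\Bigl|\int\zeta u^*(u-u^*)\Bigr|
=\Bigl|\int\nabla(\zeta u^*)\cdot\nabla w\Bigr|\le C\theta^5\rho^N.
\]
Therefore $\fint_{B_{\rho/4}}|u-u^*|^2\le C\theta^4$.

\emph{Case 2: $|\lambda|H>\sigma\alpha$.} Now $H>\sigma|\lambda|^{1/2}/r$
and $y^*=\psi_\lambda$. We use the two radii
\[
R=r^2H,\qquad\rho=\sqrt{2|\lambda|/\eta}.
\]
They satisfy $2R\le\eta^3r$, $\rho\le\eta^2R$ and $\rho^2\le H$. Let
$\xi\in B_R$. Since $h$ is Lipschitz, $H/2\le h(\xi)\le2H$ and the ball
$B_R(\xi)$ is tame. It lies in $B_r$, so \eqref{eq:D1} and \eqref{eq:D2}
hold on it with the number $d$ of $x$. The radius $\rho$ is admissible for
every such center $\xi$. By \eqref{eq:decay} and \eqref{eq:e} at $x$,
$J(2R)\le C\sigma\theta^{-2}\Phi(2R)$. Hence $B_R(\xi)$ satisfies the
smallness assumption of Lemma~\ref{lem:decay}. We apply that lemma at all
$\xi\in B_R$ with the radius $\rho$ and get
\[
|w|\le\rho^2\ \text{ and }\ |\nabla w|\le\rho\ \text{ on }B_R,\qquad
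\fint_{B_{R/2}}|p|\le CH\rho^2.
\]
Now take $\zeta=\zeta_{x,R}$ and $v=g$ in \eqref{eq:local}. This is allowed
because $|g-u^*|\le C|\lambda|$. The term with $\mu$ vanishes, and
\[
\alpha\int\zeta u(u-g)\le T(\zeta)+C|\lambda|\int\zeta|p|-\int\zeta hw.
\]
The first two terms on the right are at most $CH\rho^3R^{N-1}$. For the
third we use $h>0$ and $w\ge\lambda\Delta w-C\lambda^2$, which follows from
\eqref{eq:mixed}. As $|\nabla(\zeta h)|\le CH/R$ and $|\lambda|\le\rho^2$,
\[
-\int\zeta hw\le\lambda\int\nabla(\zeta h)\cdot\nabla w+C\lambda^2HR^N
\le CH\rho^3R^{N-1}.
\]
At this point the power $3/2$ enters:
\[
H\rho^3/R\le Cr^{-2}\eta^{-3/2}|\lambda|^{3/2}\le C\eta\alpha.
\]
So $\int\zeta u(u-g)\le C\eta R^N$. One integration by parts gives
$|\int\zeta g(u-g)|\le C(\rho/R+|\lambda|)R^N$. Together these show that
$\fint_{B_{R/4}}|u-g|^2\le C\eta$, and \eqref{eq:goal} follows.
\end{proof}

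\section{Estimates for the total error}

We first turn the local results into a regularity estimate. Controls are
extended by zero outside $D$.

\begin{proposition}\label{prop:shift}
There is an absolute $s_1\in(0,1)$ such that
\begin{equation}\label{eq:shift}
\norm{u(\cdot+\xi)-u}_{L^2(\RR^N)}\le Cr^{s_1}\quad\text{for }
|\xi|\le r^{20}
\end{equation}
whenever $(\alpha,\lambda)$ is as in Proposition~\ref{prop:plus} or
Proposition~\ref{prop:minus}. The same estimate holds for $\bar u$. In
particular $\bar u\in H^t(D)$ for $0<t<s_1/20$.
\end{proposition}

\begin{proof}
We may assume $s_0\le1/2$. Define $\hat u$ on $\Omega$ as
$-\Delta\psi_\lambda$ where $h\ge0$ and as $-\Delta y_d$ where $h<0$. We
apply Besicovitch's covering theorem to the balls in \eqref{eq:goal},
separately for the two types. Together with Theorem~\ref{thm:flat} this
gives
\[
\int_{\Omega\cap\{|p|\le r^{16}\}}|u-\hat u|\le C\theta^{s_0}.
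\]
Let $v_p=b$ where $p<0$ and $v_p=0$ elsewhere. From \eqref{eq:vi} with
$v=v_p$ we get
\[
\int_D|p|\,|u-v_p|\le C(\alpha+|\lambda|)\le Cr^{20}.
\]
Let $\chi$ be the continuous function with $\chi(t)=1$ for
$|t|\le r^{16}/2$ and $\chi(t)=0$ for $|t|\ge r^{16}$ which is affine in
between. Then $\tilde u=\chi(p)\hat u+(1-\chi(p))v_p$ satisfies
$\norm{u-\tilde u}_{L^1(\Omega)}\le C\theta^{s_0}$.

Both $\chi(p)$ and $(1-\chi(p))v_p$ are Lipschitz functions of $p$ with
constant $Cr^{-16}$. By Lemma~\ref{lem:int}(a), the integral of
$|\nabla p|$ over the points of $\Omega$ at distance more than $r$ from
$\partial\Omega$ is at most $C/r$. So a shift by $|\xi|\le r^{20}$ changes
these two functions by at most $Cr^3$ in $L^1$ of the set of tame points.

Next, $|\hat u(x+\xi)-\hat u(x)|\le C\eta$ for tame $x$. This is clear if
the same formula defines $\hat u$ at both points. Otherwise
$|h(x)|\le|h(x+\xi)-h(x)|\le\eta(|h(x)|+r^2)$, and \eqref{eq:laph} shows
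that the two formulas differ by at most $C\eta$ on $B_r(x)$.

We add the contributions of the two sets $\Omega$. The remaining points
within distance $r$ of $D$ have measure at most $C\eta$. Thus
$\norm{u(\cdot+\xi)-u}_{L^1(\RR^N)}\le C\theta^{s_0}$, and \eqref{eq:shift}
follows because $u$ is bounded. Finally $u_0^\lambda\rightharpoonup\bar u$
for $\lambda\downarrow0$ by Lemma~\ref{lem:kkt}. So \eqref{eq:shift} holds
for $\bar u$ and every small $r$. This gives
$\norm{\bar u(\cdot+\xi)-\bar u}_{L^2(\RR^N)}\le C|\xi|^{s_1/20}$ and hence
the last claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute $s>0$ with the following property. If \eqref{eq:A}
holds, then there is a constant $C$, depending only on $D,D',b,y_d,\psi$,
such that
\begin{align*}
\norm{\bar u-u_\alpha^\lambda}&\le C(\alpha+\lambda)^s
&&\text{for all }\alpha\ge0,\ \lambda\ge0,\\
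\norm{\bar u-u_\alpha^\lambda}&\le
C\Bigl(\alpha+|\lambda|+\frac{|\lambda|^{3/2}}\alpha\Bigr)^s
&&\text{for all }\alpha>0,\ \lambda<0.
\end{align*}
\end{theorem}

\begin{proof}
The controls are bounded, so we may assume that
$\omega=\omega(\alpha,\lambda)$ is positive and small. Choose $\theta$ such
that $r=\omega^{1/100}$. Put $\alpha'=0$ if $\lambda\ge0$ and
$\alpha'=|\lambda|^{3/2}/r^3$ if $\lambda<0$. In both cases
$\alpha'\le\alpha$, and $u'=u_{\alpha'}^\lambda$ satisfies
\eqref{eq:shift}. Comparing the two cost functionals on their common
feasible set gives $\norm u\le\norm{u'}$ for $u=u_\alpha^\lambda$. Hence
\begin{equation}\label{eq:split}
\norm{u-\bar u}^2\le(u'+\bar u,u'-\bar u)-2(\bar u,u-\bar u).
\end{equation}

Let $\varphi$ be a standard even mollifier of radius $\ell=r^{20}$, and let
$v$ be one of the functions $u'-\bar u$ and $u-\bar u$. At distance more
than $\ell$ from $\partial D$ we have $v*\varphi=-(Sv)*\Delta\varphi$. By
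Lemma~\ref{lem:kkt},
\[
\norm{v*\varphi}\le C\ell^{-2}\norm{Sv}+C\ell^{1/2}
\le Cr^{-40}\omega^{1/2}+Cr^{10}\le Cr^{10}.
\]
For $f\in\{u',\bar u\}$ it follows from \eqref{eq:shift} that
\[
|(f,v)|\le|(f-f*\varphi,v)|+|(f,v*\varphi)|\le Cr^{s_1}.
\]
We insert this into \eqref{eq:split} and obtain the claim with $s=s_1/200$.
\end{proof}

Noise in the target need not be smooth. Moreover, if the source condition
of \cite{LR} happens to hold, the order $\sqrt\alpha$ is retained with
active constraints and an unattainable target. Let $\Uad$ be the feasible
set of \eqref{eq:P} and $P_\Uad$ the projection onto it.

\begin{corollary}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] Let $\alpha>0$ and $\norm{y^\delta-y_d}\le\delta$. The solution
$u_\alpha^{\lambda,\delta}$ of \eqref{eq:Pal} with target $y^\delta$
satisfies
\[
\norm{\bar u-u_\alpha^{\lambda,\delta}}\le C\omega(\alpha,\lambda)^s
+\frac{\delta}{2\sqrt\alpha}.
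\]
\item[(b)] If $\bar u=P_\Uad(S^*\bar w)$ for some $\bar w\in L^2(D)$, then
for all $\alpha,\lambda\ge0$
\[
\norm{\bar u-u_\alpha^\lambda}\le\tfrac12\sqrt\alpha\,\norm{\bar w}
+C\lambda^{s/2},
\]
where $C$ also depends on $\norm{\bar w}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $v=u_\alpha^{\lambda,\delta}-u_\alpha^\lambda$ the two variational
inequalities give $\norm{Sv}^2+\alpha\norm v^2\le\delta\norm{Sv}$. Hence
$\alpha\norm v^2\le\delta^2/4$.

(b) We may assume $\alpha>0$ and $\lambda\le1$. For
$v=u_\alpha^\lambda-u_0^\lambda$, inequality \eqref{eq:two} gives
$\norm{Sv}^2+\alpha\norm v^2\le-\alpha(u_0^\lambda,v)$. Since
$u_\alpha^\lambda\in\Uad$, we have
$(\bar u-S^*\bar w,u_\alpha^\lambda-\bar u)\ge0$. Together with
$\norm{u_0^\lambda-\bar u}\le C\lambda^s$ this yields
$-(u_0^\lambda,v)\le\norm{\bar w}\norm{Sv}+C\lambda^s$. Therefore
$\norm v^2\le\alpha\norm{\bar w}^2/4+C\lambda^s$.
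\end{proof}

\section{Necessity of the coupling in a special case}

Let $D=B_1$, $D'=B_{3/4}$ and $b=2$; in this section balls are centered at
the origin unless stated otherwise. Radial functions are regarded as
functions of $t=|x|$. Let $\bar z$ be the radial $C^1$-function with
$\bar z=0$ for $t\le1/2$ and $\Delta\bar z=1$ for $t>1/2$. It is positive
for $t>1/2$. We choose
\begin{equation}\label{eq:ex}
\psi(x)=\bar z(1)+\frac{1-|x|^2}{2N},\qquad y_d=\psi+1.
\end{equation}
Then \eqref{eq:A} holds and $g=1$. The state $\bar y=\psi-\bar z$ is
feasible for \eqref{eq:P}. Every feasible state $y$ satisfies $y\le\bar y$
on $B_{1/2}$, and then on all of $D$ by the maximum principle. Since
$\bar y<y_d$, this state is optimal. Thus
\[
\bar u=1\ \text{ for }t<1/2,\qquad\bar u=2\ \text{ for }t>1/2.
\]

\begin{theorem}\label{thm:example}
Consider the problem with the data \eqref{eq:ex}, and let
$(\alpha_n,\lambda_n)\to(0,0)$ with $\alpha_n\ge0$. Then
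$u_{\alpha_n}^{\lambda_n}\to\bar u$ in $L^2(D)$ if and only if
$\omega(\alpha_n,\lambda_n)\to0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. Suppose that the controls
converge but $\omega(\alpha_n,\lambda_n)\not\to0$. We pass to a subsequence
and drop the index. Then
\[
\lambda=-\eps^2,\qquad0\le\alpha\le C\eps^3,\qquad\eps\downarrow0,\qquad
u\to\bar u\ \text{ in }L^2(D).
\]
By uniqueness $u$ is radial. Spherical averaging commutes with $S$ and
preserves the control bounds. If we compose $\mu$ with it, we obtain a
multiplier for which $p$ is radial. By Lemma~\ref{lem:int}(a), $p$ is then
continuous for $0<t<1$. We have $h=1-\eps^2$, $y^*=\psi_\lambda$ and
$u^*=1$. Put
\[
W=w/\eps^2,\qquad P=p/\eps^2,\qquad m=W+\eps^2\Delta W=W+u-1.
\]
The mixed constraint says that $m\ge0$ in $D'$.

\emph{Step 1: the constraint is almost active.} By Lemma~\ref{lem:int}(b),
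$w\to0$ in $C^1_{\rm loc}(B_{1/2})$. Inequality \eqref{eq:local} with
$v=1-\sign p$ then shows that $p\to0$ in $L^1_{\rm loc}(B_{1/2})$. We fix
$\theta$ and apply Lemma~\ref{lem:decay} at each $x\in B:=B_{9/20}$, with
$d=1$, $\rho_0=1/40$ and $\rho=\eps/\sqrt\sigma$. It gives
$\fint_{B_\rho(x)}(|w|+|p|)\le C\eps^2$. Here $|\Delta w|\le1$ and
$\Delta p\le2$. Lemma~\ref{lem:int} and the mean value inequality yield
\[
|W|\le C\ \text{ and }\ P\ge-C\ \text{ on }B,\qquad\norm P_{L^2(B)}\le C.
\]
For fixed $0\le\zeta\in C_c^\infty(B)$ we have
\[
\eps^2\int\zeta|\nabla W|^2=-\int\zeta W(u-1)
+\frac{\eps^2}2\int W^2\Delta\zeta\to0.
\]
So $\eps\nabla W\to0$ in $L^2_{\rm loc}(B)$, and $T(\zeta)=o(\eps^3)$.
Also $\alpha\int\zeta u(u-1)=o(\eps^3)$. Now \eqref{eq:local} with $v=1$
gives $\int\zeta W\le o(\eps)$. Since
$\int\zeta m=\int\zeta W+\eps^2\int W\Delta\zeta$, we conclude that
\begin{equation}\label{eq:slack}
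\int_{B_{2/5}}m=o(\eps).
\end{equation}

\emph{Step 2: amplitudes.} Let $t_0=1/100$, and let a radial function $V$
solve $\eps^2\Delta V+V=f$ on an interval in $[t_0,1)$. Put
\[
\tilde V=t^{(N-1)/2}V,\qquad A_V=e^{it/\eps}(\tilde V+i\eps\tilde V').
\]
Then $A_V'=i\eps^{-1}e^{it/\eps}(\tilde V+\eps^2\tilde V'')$, and so
$|A_V'|\le|f|/\eps+C\eps|A_V|$. By Gronwall's lemma, uniformly for $t,t'$
in the interval,
\begin{equation}\label{eq:amp}
\int|f|\,dt=o(\eps)\quad\Longrightarrow\quad
|A_V(t)-A_V(t')|\le o(1)(1+|A_V(t')|).
\end{equation}
By \eqref{eq:slack} this applies to $W$ on $I=[t_0,2/5]$. Both
$W=m-(u-1)$ and $\eps W'$ tend to zero in $L^1(I)$. Hence $A_W\to0$
uniformly on $I$.

\emph{Step 3: the multiplier.} Put $q=P+\alpha\eps^{-2}u$. On the open set
$D'\cap\{|W|<1\}$ the function $l=1-W$ is continuous, $0<l<2$ and $u-l=m$.
Localizing \eqref{eq:vi} and using complementarity, we get
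$q(v-u)\,dx\ge(v-l)\,\mu$ there, in the sense of measures, for each
$v\in\{0,l,2\}$. These three inequalities show that on this set
\begin{equation}\label{eq:mult}
\mu=q^+dx,\qquad m=0\ \text{ where }q>0,\qquad u=2\ \text{ where }q<0.
\end{equation}
Let $V=P-1+\alpha\eps^{-2}$, so that $q=1+V+O(\eps)$. By \eqref{eq:adj}, on
the same set
\begin{equation}\label{eq:V}
\eps^2\Delta V+V=\eps^2(W-1)-\alpha\eps^{-2}(u-1)-q^-.
\end{equation}
On $I$ we have $q^-\le C$, and $q<0$ implies $m=W+1\ge1/2$. By
\eqref{eq:slack} the set $I\cap\{q<0\}$ has measure $o(\eps)$. Thus
\eqref{eq:amp} applies to $V$ on $I$.

Let $a=|A_V(t_0)|$. We have
$\operatorname{Re}(e^{-it/\eps}A_V(t_0))\le-a/2$ on a subset of
$[t_0,t_0+2\pi\eps]$ of measure at least $\eps$. At some point of this
subset $q\ge0$, and there
\[
-t_0^{(N-1)/2}-o(1)\le\tilde V\le-a/2+o(1)(1+a).
\]
It follows that $a\le2t_0^{(N-1)/2}+o(1)$. Hence, on any interval starting
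at $t_0$ to which \eqref{eq:amp} applies,
\begin{equation}\label{eq:Vsmall}
|V(t)|\le2(t_0/t)^{(N-1)/2}+o(1)\le\tfrac13+o(1)\quad\text{for }t\ge2/5.
\end{equation}

\emph{Step 4: the state cannot leave the constraint.} Let $t_1$ be the
largest number in $[2/5,3/4]$ such that $|W|\le1/2$ and $|V|\le1/2$ on
$[2/5,t_1]$. It exists for small $\eps$ by Steps 2 and 3. On $(2/5,t_1)$ we
have $q>0$, so $m=0$ and $u-1=-W$ by \eqref{eq:mult}. Thus \eqref{eq:amp}
applies to $W$ on $[t_0,t_1)$, and $W\to0$ uniformly there. The right-hand
side of \eqref{eq:V} then has $L^1$-norm $o(\eps)$ on this interval, so
\eqref{eq:Vsmall} holds up to $t_1$. By continuity and maximality,
$t_1=3/4$ for small $\eps$. But then $u=1-W\to1$ on $(1/2,3/4)$, where
$\bar u=2$. This is a contradiction.
\end{proof}

\section*{Conclusion}

For the Poisson problem with constant control bounds, smooth data and a
Slater point, the total error of the joint regularization has a H\"older
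bound which needs no information about the solution. The bound also tells
how the parameters may be chosen. With the plus sign they can tend to zero
independently, and even $\alpha=0$ is allowed. With the minus sign, a null
sequence of parameters gives strong convergence for all such data exactly
if $|\lambda|^{3/2}=o(\alpha)$. So the plus sign is the safer choice when
the Tikhonov term serves only as a regularization.

We have not determined the best exponent $s$, and the one produced by
Lemma~\ref{lem:cover} is too small to predict errors in computations. We
have also not tried to minimize the smoothness in \eqref{eq:A}. The proofs
use the local form of the state equation, so they do not cover the Fredholm
operators discussed in \cite{LR}.

\begin{thebibliography}{99}

\bibitem{Be} F.~Bernis. Compactness of the support for some nonlinear
elliptic problems of arbitrary order in dimension $N$. \emph{Comm. Partial
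Differential Equations} 9 (1984), 271--312.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for
polynomials in $n$ variables. \emph{Math. USSR Izv.} 7 (1973), 345--356.

\bibitem{CKR} S.~Cherednichenko, K.~Krumbiegel and A.~R\"osch. Error
estimates for the Lavrentiev regularization of elliptic optimal control
problems. \emph{Inverse Problems} 24 (2008), 055003.

\bibitem{CR} S.~Cherednichenko and A.~R\"osch. Error estimates for the
regularization of optimal control problems with pointwise control and state
constraints. \emph{Z. Anal. Anwend.} 27 (2008), 195--212.

\bibitem{vD} N.~von Daniels. Tikhonov regularization of control-constrained
optimal control problems. \emph{Comput. Optim. Appl.} 70 (2018), 295--320.
arXiv:1704.05797.

\bibitem{DH} K.~Deckelnick and M.~Hinze. A note on the approximation of
elliptic control problems with bang-bang controls. \emph{Comput. Optim.
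Appl.} 51 (2012), 931--939.

\bibitem{KP} V.~Karl and F.~P\"orner. A joint Tikhonov regularization and
augmented Lagrange approach for ill-posed state constrained control
problems with sparse controls. \emph{Numer. Funct. Anal. Optim.} 39 (2018).
arXiv:1707.08460.

\bibitem{KKPS} L.~Karp, T.~Kilpel\"ainen, A.~Petrosyan and H.~Shahgholian.
On the porosity of free boundaries in degenerate variational inequalities.
\emph{J. Differential Equations} 164 (2000), 110--117.

\bibitem{KR} P.~Koskela and S.~Rohde. Hausdorff dimension and mean
porosity. \emph{Math. Ann.} 309 (1997), 593--609.

\bibitem{LR} D.~A. Lorenz and A.~R\"osch. Error estimates for joint
Tikhonov- and Lavrentiev-regularization of constrained control problems.
\emph{Appl. Anal.} 89 (2010), 1679--1691. arXiv:0909.4648.

\bibitem{Lu} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}.
Wiley, New York, 1969.

\bibitem{MRT} C.~Meyer, A.~R\"osch and F.~Tr\"oltzsch. Optimal control of
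PDEs with regularized pointwise state constraints. \emph{Comput. Optim.
Appl.} 33 (2006), 209--228.

\bibitem{Neu} A.~Neubauer. Tikhonov-regularization of ill-posed linear
operator equations on closed convex sets. \emph{J. Approx. Theory} 53
(1988), 304--320.

\bibitem{Sta} G.~Stampacchia. Le probl\`eme de Dirichlet pour les
\'equations elliptiques du second ordre \`a coefficients discontinus.
\emph{Ann. Inst. Fourier} 15 (1965), 189--258.

\bibitem{St} S.~Steinerberger. On sublevel set estimates and the Laplacian.
\emph{Potential Anal.} 55 (2021), 11--28.

\bibitem{WW2} D.~Wachsmuth and G.~Wachsmuth. Regularization error estimates
and discrepancy principle for optimal control problems with inequality
constraints. \emph{Control Cybernet.} 40 (2011), 1125--1158.

\bibitem{WW1} G.~Wachsmuth and D.~Wachsmuth. Convergence and regularization
results for optimal control problems with sparsity functional. \emph{ESAIM
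Control Optim. Calc. Var.} 17 (2011), 858--886.

\end{thebibliography}
\end{document}
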